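# Dense Decomposition of Any Supermodular Function with Nearly Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the densest supermodular set problem (DSS) and the dense decomposition of a non-negative supermodular function $f$ on $n$ elements, given by a value oracle. Computing the decomposition is equivalent to computing Fujishige's lexicographically optimal base of a polymatroid. Harb, Quanrud and Chekuri [1] gave a scalable algorithm for graphs and hypergraphs that depends on a fast projection oracle. For general $f$, the known query bounds are at least quadratic in $n$, even for approximating the maximum density within a constant factor.

We give a randomized algorithm that makes $O(n\log^2 n/\epsilon^2)$ oracle calls, finds a $(1-\epsilon)$-approximate densest set, and estimates the density of *every* element within a factor $1\pm\epsilon$. The bound does not depend on the values or the marginals of $f$, and its dependence on $n$ is optimal up to logarithms. With arbitrary element weights, $O(n\log^3(n/\epsilon)/\epsilon^2)$ calls suffice for the estimates. We extend the method to the ratio of a supermodular and a submodular function. We also round the estimates to an ordered partition with a two-sided relative guarantee for every element. Consequences include approximate separation for every polymatroid with nearly linearly many queries, and a nearly linear time approximation scheme for $p$-mean densest subgraph with $p\ge 1$.

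## 1. Introduction

In DSS we are given a value oracle for a supermodular function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$. We want a nonempty set $S$ maximizing $f(S)/|S|$, and we denote the optimum by $\lambda^*$. Chekuri, Quanrud and Torres [2] studied DSS as the common form of many problems in dense subgraph discovery. The choice $f(S)=|E(S)|$ gives the densest subgraph problem. Other choices give its hypergraph, clique and $p$-mean variants.

DSS reduces to submodular function minimization, for which the best algorithms make $\tilde O(n^2)$ oracle calls [6, 7]. Iterative methods are simpler, but their worst-case bounds are no better. SUPERGREEDY++ [2], which generalizes GREEDY++ [4], reaches a $(1-\epsilon)$-approximation in $O(\frac{\Delta_f\log n}{\lambda^*\epsilon^2})$ iterations, where $\Delta_f$ is the largest marginal value. Each iteration evaluates $f$ at least $n$ times, and the *width* $\Delta_f/\lambda^*$ can equal $n$. Axelrod, Liu and Sidford [9], building on [8], minimize a submodular function with $\tilde O(n/\epsilon^2)$ calls, up to an additive error of $\epsilon$ times its range. For DSS this error is of order $\epsilon n\lambda^*$, which can hide a densest set of size less than $\epsilon n$.

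**Dense decomposition.** Repeatedly contracting the maximal densest set assigns a density $\lambda_u$ to each element $u$. These densities form the minimum-norm base of $f$ [3]. Harb *et al.* [1] compare two ways to approximate this vector. FRANK-WOLFE, used for graphs in [24], needs only the greedy algorithm and so applies to every $f$. Accelerated projections converge faster, but need structure such as the edge variables of a graph. Both guarantees are additive in $\ell_2$, as is the later guarantee for SUPERGREEDY++ [5], so they say little about the sparse parts of the decomposition. Moreover, the fractional peeling of [1] loses a factor $\sqrt n$ in its guarantee when it turns the vector into a partition.

Much more is known in special cases. For graphs and hypergraphs there are exact algorithms through min-cost flow [1, 12], linearly convergent methods [10], and relative approximations of all densities [11, 12]. For matroids, the packing and covering numbers can be approximated with nearly linearly many queries [14]. These algorithms use edges or independent sets. For a general value oracle, we know of no earlier algorithm that approximates even $\lambda^*$ within a constant factor using $o(n^2)$ calls.

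We show that no special structure is needed. The whole decomposition can be approximated to relative error $\epsilon$ with $\tilde O(1/\epsilon^2)$ calls per element.

*Notation:* We write $f(X\mid A)=f(X\cup A)-f(A)$ and $x(S)=\sum_{u\in S}x_u$. Throughout, $n=|V|\ge2$ and $0<\epsilon\le1/2$. An estimate $\hat\lambda$ of $\lambda\ge0$ has *error* $\epsilon$ if $e^{-\epsilon}\lambda\le\hat\lambda\le e^{\epsilon}\lambda$. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$. The guarantees of our algorithms, including their costs, hold *with high probability*, meaning at least $1-n^{-\beta}$ for any chosen constant $\beta$. Real arithmetic, logarithms, powers, rounding, and uniform or exponential random draws have unit cost.

## 2. Technical Contributions

**A width-independent algorithm for DSS and decomposition:** We keep one counter per element and order the elements by their counters. At each step we sample a single coordinate of the greedy vector and increment that counter. Run in continuous time, the counter of $u$ satisfies the Chernoff bounds of a Poisson process with the unknown rate $\lambda_u$, up to a factor $n$ (Theorem 4.1). We therefore estimate $\lambda_u$ from the time its counter takes to reach $H=O(\log n/\epsilon^2)$. An element that reaches $H$ can be frozen without affecting those below it. There are thus at most $nH$ steps, however widely the densities vary (Theorem 4.3).

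**Weights and submodular denominators:** For densities $f(S)/w(S)$ we obtain a nearly linear bound that depends on neither $f$ nor $w$ (Theorem 4.4). For densities $f(S)/g(S)$ with $g$ submodular, the setting of Chan and Ma [13], the bound is nearly linear in $n$ and polylogarithmic in the numerical range (Theorem 4.5).

**Rounding without polynomial loss:** From the estimates we construct an ordered partition in which the density of each block approximates the density of each of its members (Theorem 5.1). Only a logarithmic factor in accuracy is lost.

**A separation from FRANK-WOLFE:** Algorithms that see $f$ only through complete greedy vectors need $\Omega(n)$ of them for any constant approximation (Theorem 5.5). Our total query cost equals that of $O(\log^2 n/\epsilon^2)$ such vectors.

Several ingredients come from earlier work. Bounding each load by applying an exponential potential to a contraction and to a restriction follows Thorup's analysis of greedy tree packing [15], whose iteration count depends on the width. Sampling one coordinate per step goes back to Grigoriadis and Khachiyan [16], and sampling marginals by binary search appears in [8, 9]. Section 4.1 uses monotonicity of optimizers [20] and recursion on thresholds as in [21]. Section 4.2 uses Morris's approximate counters [17]. All proofs are in the appendix.

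## 3. Dense Decomposition and Greedy Vectors

Let $f$ be non-negative and supermodular with $f(\emptyset)=0$. Such a function is monotone. Let $g$ be submodular with $g(\emptyset)=0$ and all marginals positive. DSS is the case $g(S)=|S|$.

Set $U_0=\emptyset$. While $U_{i-1}\ne V$, define
$$\lambda_i=\max_{\emptyset\ne S\subseteq V\setminus U_{i-1}}\frac{f(S\mid U_{i-1})}{g(S\mid U_{i-1})},$$
let $S_i$ be the largest maximizer, and set $U_i=U_{i-1}\cup S_i$. The maximizers are zeros of a non-positive supermodular function, so they are closed under union. Maximality gives $\lambda_1>\dots>\lambda_k\ge0$. For $u\in S_i$ put $\lambda_u=\lambda_i$, and let $U(\theta)=\{u:\lambda_u\ge\theta\}$. The next lemma collects standard properties.

**Lemma 3.1.**

1. *If $X\subseteq V\setminus U_{i-1}$, then $f(X\mid U_{i-1})\le\lambda_i\,g(X\mid U_{i-1})$.*
2. *For $\theta\ge0$, the set $U(\theta)$ is the largest maximizer of $f-\theta g$.*
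3. *If $X\subseteq U_i$, then $f(X\mid U_i\setminus X)\ge\lambda_i\,g(X\mid U_i\setminus X)$.*

Given an ordering of $V$, let $P_u$ be the set of elements before $u$. The *greedy vectors* of the ordering are $a_u=f(u\mid P_u)$ and $c_u=g(u\mid P_u)$. The following inequalities hold for every ordering, however it interleaves the sets $S_i$.

**Lemma 3.2.** *Fix an ordering, an index $i$, and a vector $z\ge0$.*

1. *If $z$ is non-increasing along the ordering, then $\sum_{v\notin U_{i-1}}z_va_v\le\lambda_i\sum_{v\notin U_{i-1}}z_vc_v$.*
2. *If $z$ is non-decreasing along the ordering, then $\sum_{v\in U_i}z_va_v\ge\lambda_i\sum_{v\in U_i}z_vc_v$.*

Both lemmas are proved in Appendix A.1.

## 4. A Greedy Urn for DSS and Decomposition

We begin with $g(S)=w(S)$ for positive weights $w$. Scale so that $\min_u w_u=1$, and let $W\ge w(V)$. For DSS we take $W=n$.

The *urn process* gives each element an integer level $L_u(t)$, initially zero. Elements are ordered by decreasing level, with ties broken by a fixed order that is sorted by weight. The level of $u$ increases by one at rate $a_u/w_u$, where $a$ is the greedy vector of the current ordering.

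**Theorem 4.1.** *For every $u\in V$, every $t\ge0$ and every real $\eta$,*
$$\mathbb E\,e^{\eta L_u(t)}\le W\exp\big((e^\eta-1)\lambda_ut\big).$$

Apart from the factor $W$, the right side is the moment generating function of a Poisson variable with mean $\lambda_ut$.

The rate of $u$ depends only on the *set* of its predecessors. Capping all levels at $H$ therefore does not change the process below level $H$. Algorithm 1 simulates the capped process.

---

**Algorithm 1** GREEDYURN$(f,w,H)$

$t\leftarrow0$; for all $u$, set $L_u\leftarrow0$ and $\hat\lambda_u\leftarrow0$

**repeat**

1. Let $a$ be the greedy vector of the current ordering.
2. Let $R=\sum_{u:L_u<H}a_u/w_u$. If $R=0$, leave the loop.
3. Add to $t$ an exponential random variable of rate $R$.
4. Choose $u$ with $L_u<H$ with probability $a_u/(w_uR)$, and increment $L_u$.
5. If $L_u=H$, set $\hat\lambda_u\leftarrow H/t$.

**return** $\hat\lambda$ and the densest nonempty level set $\{v:L_v\ge\ell\}$ that occurred during the run

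---

We never compute $a$ or $R$ explicitly. The prefix sums of $a$ are values of $f$, and this is enough for sampling.

**Lemma 4.2.** *Suppose an ordering is divided into consecutive cells, and $f$ is known on every prefix that ends a cell. In some of the cells, each element $u$ is to fire at rate $a_u/s_u$. Suppose that within each such cell all $s_u$ lie in a known interval $[s,2s)$. Then the next firing and its time can be sampled exactly by a sequence of trials. Each trial uses $O(\log n)$ oracle calls and succeeds with probability at least $1/2$. The same holds for $g$ and $c$.*

**Theorem 4.3.** *With $H=\Theta(\epsilon^{-2}\log W)$, Algorithm 1 estimates every $\lambda_u$ with error $\epsilon$, and returns a set of density at least $e^{-2\epsilon}\lambda_1$. It can be implemented with $O(n\epsilon^{-2}\log^2W)$ oracle calls and $O(n\epsilon^{-2}\log^2W\log n)$ other operations. Each call is on a prefix of the maintained ordering.*

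These three results are proved in Appendix A.2. Note that sorting by $\hat\lambda$ recovers $U_i$ exactly whenever $\lambda_i>e^{2\epsilon}\lambda_{i+1}$.

### 4.1. Arbitrary weights

To remove the dependence on $W$, we process the elements from heavy to light. Much lighter elements can be contracted with negligible effect, and much heavier elements already have estimates. There may be $n$ weight scales, so we cannot afford to add an error $\epsilon$ at each one. We extend the estimates so that the old and new errors combine by a maximum rather than a sum.

**Theorem 4.4.** *For any $f$ and any positive weights $w$, all densities can be estimated with error $\epsilon$ using $O(n\epsilon^{-2}\log^3(n/\epsilon))$ oracle calls.*

The proof is in Appendix A.3.

### 4.2. Submodular denominators

When $g$ is submodular, the weight $c_u$ changes with the ordering, and its scale is not known in advance. We give each element two counters $X_u$ and $Y_u$, initially $1$, and order the elements by decreasing $\rho_u=X_u/Y_u$. For a small $\delta>0$ we perform the updates
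$$X_u\leftarrow e^\delta X_u\ \text{ at rate }\ \frac{a_u}{(e^\delta-1)X_u},\qquad Y_u\leftarrow e^\delta Y_u\ \text{ at rate }\ \frac{c_u}{(e^\delta-1)Y_u}.\tag{4.1}$$
The counters have drifts $a_u$ and $c_u$, while their number of jumps grows only logarithmically with time. We output the ratios $\rho_u$ at a polynomially large time.

**Theorem 4.5.** *Suppose all marginals of $f$ and $g$ are at least $1$, and $f(V),g(V)\le M$. Then all densities can be estimated with error $\epsilon$ using $O(n\epsilon^{-2}\log^3(M/\epsilon))$ oracle calls.*

The proof is in Appendix A.4.

## 5. Rounding, Applications, and a Lower Bound

### 5.1. Relative dense decomposition

Sorting by accurate estimates need not give dense blocks, since omitting one element can destroy the value of a set. For an ordered partition $T_1,T_2,\dots$ of $V$, let
$$d_h=\frac{f(T_h\mid T_1\cup\dots\cup T_{h-1})}{g(T_h\mid T_1\cup\dots\cup T_{h-1})}.$$
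We call the partition an *$\epsilon$-relative decomposition* if $d_1>d_2>\cdots$ and $d_h$ estimates $\lambda_u$ with error $\epsilon$ for every $u\in T_h$. This is a two-sided, multiplicative version of the notion in [1]. The first block then has density at least $e^{-\epsilon}\lambda_1$, and the last has density at most $e^\epsilon\lambda_k$.

**Theorem 5.1.** *Suppose all marginals of $g$ are at least $1$ and $g(V)\le M$. There is a $\gamma=\Theta(\epsilon/\log M)$ such that estimates with error $\gamma$ can be rounded to an $\epsilon$-relative decomposition using $\tilde O(n\epsilon^{-2})\cdot\log^{O(1)}M$ oracle calls.*

For DSS we have $M=n$, so estimation and rounding together take $\tilde O(n/\epsilon^2)$ calls. The idea is to cut only at thresholds where the undecided elements have mass at most a constant times that of the adjacent blocks. An additive approximation then suffices to place them. See Appendix A.5.

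### 5.2. Applications

Let $r$ be monotone and submodular with $r(\emptyset)=0$. Its polymatroid is $P_r=\{x\ge0:x(S)\le r(S)\text{ for all }S\}$. For weights $w>0$, its lexicographically optimal base is the base minimizing $\sum_u x_u^2/w_u$ [3].

**Corollary 5.2.** *For any $r$ and any $w>0$, using $\tilde O(n/\epsilon^2)$ oracle calls, one can*

1. *estimate every coordinate of the lexicographically optimal base with error $\epsilon$, and*
2. *find a nonempty set $S$ with $r(S)/w(S)\le e^\epsilon\max\{t:tw\in P_r\}$.*

The second part either finds a constraint violated by $w$ or shows that $e^{-\epsilon}w\in P_r$. It is therefore an approximate separation and line search procedure. For recent work on exact line search, see [23].

The next corollary applies the padding argument of [22, 2] to our approximate decomposition.

**Corollary 5.3.** *With $\tilde O(n/\epsilon^2)$ calls one can find, for all $q$ simultaneously, a set of at least $q$ elements whose density $f(S)/|S|$ is at least $e^{-\epsilon}/2$ times the best possible for such sets.*

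For a graph with $m$ edges, let $\deg_S(v)$ count the neighbors of $v$ in $S$. For $p\ge1$ the function $f(S)=\sum_{v\in S}\deg_S(v)^p$ is supermodular, and its DSS instance is the $p$-mean densest subgraph problem [18]. Iterated peeling for this problem has fast iterations [19], but its iteration bound depends on the width.

**Corollary 5.4.** *For every $p\ge1$, a $(1-\epsilon)$-approximate $p$-mean densest subgraph can be found in $O((m+n)\epsilon^{-2}\log^2n)$ time. The hidden constant does not depend on $p$.*

These corollaries are proved in Appendix A.6.

### 5.3. Sampling vs complete greedy vectors

A *greedy call* submits an ordering and receives its whole greedy vector. FRANK-WOLFE, the multiplicative weights variant in [1], and the Fujishige–Wolfe algorithm all access $f$ in this way. The following bound is in the spirit of the subgradient lower bound of [8].

**Theorem 5.5.** *For $0<\alpha\le1$, there is a distribution of DSS instances on which any algorithm making at most $\alpha n/32$ greedy calls finds an $\alpha$-approximate densest set with probability tending to $0$ as $\alpha n\to\infty$.*

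Thus no choice of step sizes lets those methods reach a constant approximation in $o(n)$ iterations. One greedy call can simulate one value query, so $\Omega(n)$ value queries are also necessary. The proof is in Appendix A.6.

**Conclusion.** Relative approximation of the entire dense decomposition takes nearly linearly many queries for every non-negative supermodular function. The result has limitations. Our algorithms are randomized and sequential, and their dependence on accuracy is $1/\epsilon^2$. They do not improve the specialized running times for ordinary densest subgraph. Theorem 5.1 avoids the $\sqrt n$ loss through a different rounding procedure, so it does not sharpen the analysis of fractional peeling itself. We have not run experiments.

# Appendix

### A.1. Proofs for Section 3

*Proof of* Lemma 3.1. Part 1 is the definition of $\lambda_i$. For part 2, let $h=f-\theta g$, which is supermodular. For any $P\subseteq V$,
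$$\begin{aligned}
h(P)&=\sum_j h(P\cap S_j\mid P\cap U_{j-1})\le\sum_j h(P\cap S_j\mid U_{j-1})\\
&\le\sum_j(\lambda_j-\theta)\,g(P\cap S_j\mid U_{j-1})\\
&\le\sum_{j:\lambda_j\ge\theta}(\lambda_j-\theta)\,g(S_j\mid U_{j-1})=h(U(\theta)).
\end{aligned}$$
The marginals of $g$ are positive, so the last inequality is strict unless $P\subseteq U(\theta)$. Part 3 follows by taking $\theta=\lambda_i$ and $P=U_i\setminus X$. ∎

*Proof of* Lemma 3.2. In part 1, $z$ is a non-negative combination of indicators of prefixes. So it suffices to show $a(X)\le\lambda_ic(X)$ for $X=P\setminus U_{i-1}$, where $P$ is a prefix. For $v\in X$ we have $P_v\subseteq U_{i-1}\cup(P_v\cap X)$. Supermodularity of $f$, submodularity of $g$ and telescoping give
$$a(X)\le f(X\mid U_{i-1}),\qquad c(X)\ge g(X\mid U_{i-1}).$$
Now apply Lemma 3.1(1).

In part 2 it suffices to consider $X=Q\cap U_i$ for a suffix $Q$. For $v\in X$ we have $P_v\supseteq(U_i\setminus X)\cup(P_v\cap X)$. Hence $a(X)\ge f(X\mid U_i\setminus X)$ and $c(X)\le g(X\mid U_i\setminus X)$. Apply Lemma 3.1(3). ∎

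### A.2. Analysis of the greedy urn

For a function $\Phi$ of the state, let $\mathcal G\Phi$ denote its drift: the sum, over all possible jumps, of the rate of the jump times the change in $\Phi$. Both processes in this paper have bounded total rate, so their jump counts are dominated by Poisson variables. Our potentials grow at most exponentially in the jump count. Hence Dynkin's formula applies and gives $\frac{d}{dt}\mathbb E\Phi=\mathbb E\,\mathcal G\Phi$.

*Proof of* Theorem 4.1. Let $u\in S_i$. For $\eta\ge0$, take $\Phi=\sum_{v\notin U_{i-1}}w_ve^{\eta L_v}$. The vector $e^{\eta L_v}$ is non-increasing along the ordering, and $c=w$. By Lemma 3.2(1),
$$\mathcal G\Phi=(e^\eta-1)\sum_{v\notin U_{i-1}}a_ve^{\eta L_v}\le(e^\eta-1)\lambda_i\Phi.$$
For $\eta<0$, take $\Phi=\sum_{v\in U_i}w_ve^{\eta L_v}$. Now $e^{\eta L_v}$ is non-decreasing and $e^\eta-1<0$. So Lemma 3.2(2) again gives $\mathcal G\Phi\le(e^\eta-1)\lambda_i\Phi$.

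In both cases $\Phi(0)\le W$ and $\Phi\ge e^{\eta L_u}$. Integrating the differential inequality proves the theorem. ∎

*Proof of* Lemma 4.2. Give a participating cell $C$ the proposal rate $a(C)/s$. The value $a(C)$ is the difference of two known prefix values. A trial advances time by an exponential variable whose rate is the total proposal rate. It then chooses a cell with probability proportional to its proposal rate.

Draw a uniform number between the two prefix values of the chosen cell. Since $f$ is monotone, binary search finds the first prefix whose value exceeds this number. Its last element is $u$ with probability $a_u/a(C)$. Accept $u$ with probability $s/s_u\ge1/2$.

Element $u$ is proposed at rate $a_u/s$, so it is accepted at rate $a_u/s_u$. Only monotonicity was used, so the argument also applies to $g$. ∎

*Proof of* Theorem 4.3. Let $H=\lceil C\epsilon^{-2}\ln W\rceil$ for a large constant $C$. Let $\tau_u$ be the time at which $u$ reaches level $H$, so that $\hat\lambda_u=H/\tau_u$. These times have the same joint law in the capped and uncapped processes.

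*Estimates.* If $\lambda_u=0$, letting $\eta\to\infty$ in Theorem 4.1 shows that $u$ almost surely never moves. Then $\hat\lambda_u=0$. Otherwise, apply Markov's inequality with $\eta=\epsilon$ at time $He^{-\epsilon}/\lambda_u$, and with $\eta=-\epsilon$ at time $He^{\epsilon}/\lambda_u$. This gives
$$\Pr[\tau_u\le He^{-\epsilon}/\lambda_u]\le We^{-H(\epsilon-1+e^{-\epsilon})},\qquad
\Pr[\tau_u>He^{\epsilon}/\lambda_u]\le We^{-H(e^\epsilon-1-\epsilon)}.$$
Both bounds are at most $We^{-H\epsilon^2/3}$. A union bound over $u$ proves the claim about the estimates.

*The dense set.* Assume $\lambda_1>0$, as otherwise there is nothing to prove. Put $\mu=e^{-2\epsilon}\lambda_1$ and $t_0=He^{\epsilon}/\lambda_1=He^{-\epsilon}/\mu$. Let $\tau=\min_u\tau_u$, and let $\sigma$ be the first time that some level set has density greater than $\mu$.

Before $\sigma$, every level set $S$ satisfies $a(S)=f(S)\le\mu w(S)$. The vector $e^{\epsilon L_v}$ is a non-negative combination of indicators of level sets. So $\Phi=\sum_vw_ve^{\epsilon L_v}$ satisfies $\mathcal G\Phi\le(e^\epsilon-1)\mu\Phi$ before $\sigma$. Thus $\Phi(t)e^{-(e^\epsilon-1)\mu t}$, stopped at $\min(\sigma,\tau)$, is a supermartingale. It follows that
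$$\Pr[\tau\le\min(\sigma,t_0)]\le We^{(e^\epsilon-1)\mu t_0-\epsilon H}\le We^{-H\epsilon^2/3}.$$
The estimates show that $\tau\le t_0$ with high probability. Hence $\sigma<\tau$ with high probability, and the algorithm sees a set of density greater than $\mu$.

*Cost.* A cell consists of the elements with a given level and a given value of $\lfloor\log_2w_u\rfloor$. Cells are consecutive by the tie-breaking rule. Apply Lemma 4.2 with $s_u=w_u$ to the cells below level $H$. There are at most $nH$ jumps, and hence $O(nH)$ trials with high probability.

A jump from level $\ell$ to $\ell+1$ changes only the prefixes that end cells in these two levels. Refreshing their values takes $O(\log W)$ calls. The total is $O(nH\log W)$ calls.

Balanced trees store the ordering and the nonempty cells, together with sums of weights and proposal rates. They add $O(\log n)$ operations per search step or refreshed value. Level sets end at cell boundaries, so their densities are known. The best one is recovered from the list of jumps. ∎

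### A.3. Proof of Theorem 4.4

For $A\subseteq B\subseteq V$, let $U(\theta;A,B)$ be the largest maximizer of $h=f-\theta w$ among the sets between $A$ and $B$. By Lemma 3.1, it consists of $A$ and the elements of density at least $\theta$ in the *minor* $X\mapsto f(X\mid A)$ on $B\setminus A$.

**Lemma A.1.** *If $A\subseteq U(\theta)$, then $U(\theta;A,B)\subseteq U(\theta)$. If $U(\theta)\subseteq B$, then $U(\theta)\subseteq U(\theta;A,B)$.*

*Proof:* Write $P=U(\theta;A,B)$ and $U=U(\theta)$. Then $h(P\cup U)+h(P\cap U)\ge h(P)+h(U)$.

In the first case $P\cap U$ lies between $A$ and $B$, so $h(P\cap U)\le h(P)$. Hence $h(P\cup U)\ge h(U)$, which forces $P\subseteq U$.

In the second case $P\cup U$ lies between $A$ and $B$. Since $h(P\cap U)\le h(U)$, we get $h(P\cup U)\ge h(P)$, which forces $U\subseteq P$. ∎

**Lemma A.2.** *Let $\lambda^F$ denote the densities after contracting a set $F$, and let $\kappa>0$. If $u\notin F$ and $\kappa w_u>w(F)$, then $\lambda_u\le\lambda_u^F\le e^\kappa\lambda_u$.*

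*Proof:* The first inequality follows from Lemma A.1. For the second, fix $\theta>0$ and put $P=U(\theta;F,V)$, $U=U(\theta e^{-\kappa})$ and $X=P\setminus U$. Comparing $P$ with $(P\cap U)\cup F$ gives
$$\theta\,w(X\setminus F)\le f(P)-f((P\cap U)\cup F)\le f(X\mid P\cap U)\le f(X\mid U)\le\theta e^{-\kappa}w(X).$$
The last three steps use monotonicity, supermodularity and the optimality of $U$. Rearranging gives $(e^\kappa-1)w(X\setminus F)\le w(F)$, so $u\notin X$. Thus $\lambda^F_u\ge\theta$ implies $\lambda_u\ge\theta e^{-\kappa}$. ∎

**Lemma A.3.** *Let the ground set be the disjoint union of $K$ and $Z$. Suppose estimates $\ell_v$ with error $\gamma\ge\epsilon$ are known on $K$, and the weights in $Z$ are within a factor $(n/\epsilon)^{O(1)}$ of each other. Then estimates with the same error $\gamma$ can be computed on $Z$ using $O(|Z|\epsilon^{-2}\log^3(n/\epsilon))$ calls.*

*Proof:* We construct sets $Q(\theta)\subseteq Z$, for all $\theta>0$, such that
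$$U(\theta e^\gamma)\cap Z\subseteq Q(\theta)\subseteq U(\theta e^{-\gamma}).\tag{A.1}$$
Then $\sup\{\theta:u\in Q(\theta)\}$, taken to be $0$ for the empty set, estimates $\lambda_u$ with error $\gamma$.

Let $K(\theta)=\{v\in K:\ell_v\ge\theta\}$. The hypothesis gives
$$U(\theta e^\gamma)\cap K\subseteq K(\theta)\subseteq U(\theta e^{-\gamma}).$$
The known estimates divide $(0,\infty)$ into at most $n+1$ intervals on which $K(\theta)$ is constant.

A recursive call receives a consecutive list of these intervals and sets $A\subseteq B\subseteq Z$. Its invariant is that $A\subseteq U(\theta e^{-\gamma})$ and $U(\theta e^\gamma)\cap Z\subseteq B$ for every $\theta$ in its intervals. Initially $A=\emptyset$ and $B=Z$. If $A=B$, the call sets $Q(\theta)=A$ throughout. If its list is empty, it does nothing.

Otherwise, take the median interval $I$, and let $K_I$ be the value of $K(\theta)$ on it. Run Algorithm 1 on the minor between $K_I\cup A$ and $K_I\cup B$, with $W=(n/\epsilon)^{O(1)}$. This gives estimates $\hat\lambda$ on $B\setminus A$. For $\theta\in I$ set
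$$Q(\theta)=A\cup\{u\in B\setminus A:\hat\lambda_u\ge\theta\}.$$

We check (A.1). We have $K_I\cup A\subseteq U(\theta e^{-\gamma})$ and $U(\theta e^\gamma)\subseteq K_I\cup B$.

- If $\hat\lambda_u\ge\theta$, then $u$ has density at least $\theta e^{-\gamma}$ in the minor. By Lemma A.1, $u\in U(\theta e^{-\gamma})$.
- If $u\in U(\theta e^\gamma)\cap(B\setminus A)$, then by Lemma A.1 its density in the minor is at least $\theta e^\gamma$. Hence $\hat\lambda_u\ge\theta$.

Let $B'=\bigcap_{\theta\in I}Q(\theta)$ and $A'=\bigcup_{\theta\in I}Q(\theta)$. Recurse with $(A,B')$ on the intervals above $I$, and with $(A',B)$ on those below. The invariants follow from (A.1), because $U(\theta)$ shrinks as $\theta$ grows.

The sets $B'\setminus A$ and $B\setminus A'$ are disjoint subsets of $B\setminus A$, and the recursion has depth $O(\log n)$. So the minors have total size $O(|Z|\log n)$. Theorem 4.3 and a union bound finish the proof. ∎

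*Proof of* Theorem 4.4. Let $\kappa=\epsilon/n$ and $N=n/\kappa$. Define the classes $C_j=\{u:N^{-j-1}<w_u\le N^{-j}\}$, and process the nonempty ones in increasing order of $j$. When processing $C_j$, put
$$K=\bigcup_{i<j}C_i,\qquad Z=C_j\cup C_{j+1},\qquad F=\bigcup_{i\ge j+2}C_i.$$
Then $w(F)\le nN^{-j-2}=\kappa N^{-j-1}$, so Lemma A.2 applies to every element of $K\cup C_j$.

Suppose the estimates on $K$ have error $\gamma$, where initially $\gamma=\epsilon$. As estimates of $\lambda^F$ they have error $\gamma+\kappa$. Apply Lemma A.3 after contracting $F$, and keep the new estimates only on $C_j$. As estimates of $\lambda$, they have error $\gamma+2\kappa$.

There are at most $n$ stages, so the final error is at most $3\epsilon$. Each element lies in $Z$ in at most two stages. Rescaling $\epsilon$ proves the theorem. ∎

### A.4. Proof of Theorem 4.5

The hypotheses give $M\ge n$ and $1/M\le\lambda_u\le M$. Set
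$$\zeta=\frac{n^{-\beta-1}}{12},\qquad T=\frac{4M^2}{\epsilon\zeta^2},\qquad p=\left\lceil\frac{\ln(2M^2T)}{\epsilon}\right\rceil,\qquad\delta=\frac{\epsilon}{6p}.$$
Then $(2p+1)\delta+1/p\le\epsilon$. Run process (4.1) until time $T$, breaking ties in $\rho$ by $\lfloor\log_2X_u\rfloor$ and then by index.

*The potential.* Fix $u\in S_i$, and write $\lambda=\lambda_i$ and $\theta=e^{2\epsilon}\lambda$. Define
$$\Psi(X,Y)=\int_0^\theta(X-sY)_+\,\frac{ps^{p-1}}{\theta^p}\,ds.$$
This is an average over $s\in[0,\theta]$, so $(X-\theta Y)_+\le\Psi(X,Y)\le X$. With $\rho=X/Y$, its derivatives are
$$\partial_X\Psi=\varphi(\rho):=\min\{1,(\rho/\theta)^p\},\qquad
-\partial_Y\Psi=\psi(\rho):=\frac p{p+1}\min\{\rho,\theta\}\,\varphi(\rho).$$
Both $\varphi$ and $\psi$ are non-decreasing. They satisfy $\varphi(e^\delta\rho)\le e^{p\delta}\varphi(\rho)$ and $\psi(e^{-\delta}\rho)\ge e^{-(p+1)\delta}\psi(\rho)$.

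Let $\Phi=\sum_{v\notin U_{i-1}}\Psi(X_v,Y_v)$. A jump of $X_v$ raises $\Phi$ by at most $(e^\delta-1)X_v\varphi(e^\delta\rho_v)$. A jump of $Y_v$ lowers it by at least $(e^\delta-1)Y_v\psi(e^{-\delta}\rho_v)$. Using $p/(p+1)\ge e^{-1/p}$ and then Lemma 3.2(1),
$$\begin{aligned}
\mathcal G\Phi&\le e^{p\delta}\sum_{v\notin U_{i-1}}\varphi(\rho_v)\big(a_v-e^{-\epsilon}\min\{\rho_v,\theta\}\,c_v\big)\\
&\le e^{p\delta}\sum_{v\notin U_{i-1}}\varphi(\rho_v)\,c_v\big(\lambda-e^{-\epsilon}\min\{\rho_v,\theta\}\big).
\end{aligned}$$
A term is positive only if $\rho_v<e^\epsilon\lambda$, and then $\varphi(\rho_v)<e^{-\epsilon p}$. Since $c(V)\le M$ and $\lambda\le M$, we get $\mathcal G\Phi\le2M^2e^{-\epsilon p}\le1/T$. Also $\Phi(0)\le n$. Therefore
$$\mathbb E\big(X_u(T)-e^{2\epsilon}\lambda Y_u(T)\big)_+\le n+1\le2M.\tag{A.2}$$

Now exchange $X$ with $Y$ and $a$ with $c$, replace $\lambda$ by $1/\lambda$, and sum over $U_i$. The ratios $Y_v/X_v$ are non-decreasing along the ordering. So Lemma 3.2(2) supplies the needed inequality $\sum z_vc_v\le\lambda^{-1}\sum z_va_v$. The same calculation gives
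$$\mathbb E\big(Y_u(T)-e^{2\epsilon}\lambda^{-1}X_u(T)\big)_+\le2M.\tag{A.3}$$

*Size of the counters.* All marginals are at least $1$, so the expected wait for a counter's next jump is at most the size of that jump. The expected time to reach a value $R\ge1$ is therefore at most $e^\delta R\le2R$. By Markov's inequality, a given counter is below $\zeta T/2$ at time $T$ with probability at most $\zeta$. Its expectation is at most $1+MT$, so it exceeds $(1+MT)/\zeta$ with probability at most $\zeta$.

*Accuracy.* Outside an event of probability $6n\zeta$, all counters obey these two bounds, and all the random variables in (A.2) and (A.3) are at most $2M/\zeta$. Then
$$\rho_u(T)\le e^{2\epsilon}\lambda+\frac{4M}{\zeta^2T}=e^{2\epsilon}\lambda+\frac{\epsilon}{M}\le e^{3\epsilon}\lambda.$$
Symmetrically, $1/\rho_u(T)\le e^{3\epsilon}/\lambda$.

*Cost.* Let $\Lambda=\ln(M/\epsilon)$. On the same event, each counter jumps $O(\Lambda/\delta)=O(\Lambda^2/\epsilon^2)$ times. Form cells according to $\rho_u$ and $\lfloor\log_2X_u\rfloor$. Within a cell the values $X_u$ are within a factor $2$, and so are the values $Y_u=X_u/\rho_u$. Thus Lemma 4.2 simulates both kinds of jump, with their proposals pooled.

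Each $\rho_u$ is an integer power of $e^\delta$, and a jump changes the exponent by one. Each exponent has $O(\Lambda)$ cells, so a jump requires refreshing $O(\Lambda)$ prefix values. The total is $O(n\Lambda^3/\epsilon^2)$ calls with high probability. Rescaling $\epsilon$ completes the proof. ∎

### A.5. Proof of Theorem 5.1

We use the following published result.

**Theorem A.4** (Axelrod, Liu and Sidford [9]). *Given a submodular function on $n'$ elements with values in $[-1,1]$ and a number $\xi\in(0,1)$, one can find, with probability at least $1/2$, a set whose value is within $\xi$ of the minimum. This takes $n'\xi^{-2}\log^{O(1)}(2n'/\xi)$ oracle calls.*

Keeping the best of $O(\log n)$ runs makes it succeed with high probability.

Let $s=\lceil\log_2M\rceil+1$, $D=8s+8$ and $\gamma=\epsilon/(2D+6)$. For each integer $j$ define
$$\theta_j=e^{-j\gamma},\qquad Q_j=\{u:\hat\lambda_u\ge\theta_j\},\qquad m_j=g(Q_{j+3})-g(Q_{j-3}).$$
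There are at most $n+1$ distinct sets $Q_j$, so $O(n)$ calls determine every $m_j$. Since the estimates have error $\gamma$,
$$Q_{j-1}\subseteq U(\theta_j)\subseteq Q_{j+1}.\tag{A.4}$$

*Choosing thresholds.* Call $j$ *good* if $m_j\le2\min\{m_{j-4},m_{j+4}\}$. From an index that is not good, we can move by $4$ to one whose mass is less than half as large. Every $m_j$ lies in $\{0\}\cup[1,M]$, and an index of mass zero is good. So at most $s$ moves reach a good index.

Do this from every multiple of $D$, and call the resulting indices *chosen*. Consecutive chosen indices $i<j$ satisfy $8\le j-i\le2D$. Only $O(n)$ indices have nonzero mass, and the others need no computation.

*Choosing cuts.* Let $h_j=f-\theta_jg$. For each chosen $j$ we find a set $P_j$ with
$$Q_{j-1}\subseteq P_j\subseteq Q_{j+1},\qquad h_j(P_j)\ge\max_{S\subseteq V}h_j(S)-\gamma\theta_jm_j.\tag{A.5}$$
By (A.4) and Lemma 3.1, this interval of sets contains a global maximizer of $h_j$. If $m_j=0$, the interval is a single set and we are done. Otherwise, (A.4) gives
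$$\begin{aligned}
f(Q_{j+1})-f(Q_{j-1})&\le f(U(\theta_{j+2}))-f(U(\theta_{j-2}))\\
&\le\theta_{j-2}\big(g(U(\theta_{j+2}))-g(U(\theta_{j-2}))\big)\le2\theta_jm_j.
\end{aligned}$$
Also $g(Q_{j+1})-g(Q_{j-1})\le m_j$. Hence the function $X\mapsto-h_j(X\mid Q_{j-1})/(2\theta_jm_j)$ on $Q_{j+1}\setminus Q_{j-1}$ is submodular with values in $[-1,1]$. Theorem A.4 with $\xi=\gamma/2$ yields (A.5).

These ground sets are disjoint for different chosen $j$. The total cost is therefore $n\gamma^{-2}\log^{O(1)}(n/\gamma)$ calls.

*Densities of the blocks.* The sets $P_j$ form a chain. Let $i<j$ be consecutive chosen indices with $T=P_j\setminus P_i$ nonempty. Since $j-i\ge8$ and both indices are good,
$$g(T\mid P_i)\ge g(Q_{j-1})-g(Q_{i+1})\ge\max\{m_{i+4},m_{j-4}\}\ge\tfrac12\max\{m_i,m_j\}.$$
Apply (A.5) at $j$ with $S=P_i$, and at $i$ with $S=P_j$. This gives
$$\theta_j\,g(T\mid P_i)-\gamma\theta_jm_j\le f(T\mid P_i)\le\theta_i\,g(T\mid P_i)+\gamma\theta_im_i.$$
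So the density of $T$ lies in $[(1-2\gamma)\theta_j,(1+2\gamma)\theta_i]$, which is contained in $J=[\theta_{j+4},\theta_{i-2}]$.

Every $u\in T$ lies in $Q_{j+1}\setminus Q_{i-1}$, so $\lambda_u\in J$ by (A.4). The endpoints of $J$ have ratio at most $e^{(2D+6)\gamma}=e^\epsilon$. This is the required accuracy.

*Making the densities decrease.* Take the upper concave envelope of the points $(g(P_j),f(P_j))$. Merge the blocks under each maximal linear piece. The new densities are the slopes of the pieces, which strictly decrease.

Consider the piece containing $T$. All the points lie on or below the envelope. So its slope is at least the weighted average density of its blocks up to and including $T$. It is also at most the weighted average density of its blocks from $T$ onward. The former blocks have density at least $\theta_{j+4}$, and the latter at most $\theta_{i-2}$. Thus the new density still lies in $J$.

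The blocks cover exactly the elements of positive density. If other elements remain, they form $S_k$ with $\lambda_k=0$, and we append them as a last block of density zero. ∎

### A.6. Applications and the lower bound

*Proof of* Corollary 5.2. The function $f(S)=r(V)-r(V\setminus S)$ is non-negative and supermodular, and it has the same base polytope as $r$. By Fujishige's theorem [3], the lexicographically optimal base has coordinates $\lambda_uw_u$. Part 1 now follows from Theorem 4.4.

For part 2, note that $f(X\mid V\setminus X)=r(X)$. Lemma 3.1(3), which is tight for $X=S_k$, gives
$$\lambda_k=\min_{X\ne\emptyset}r(X)/w(X)=\max\{t:tw\in P_r\}.$$
The last block of an $\epsilon$-relative decomposition attains this minimum within a factor $e^\epsilon$. When the weights are within a factor $(n/\epsilon)^{O(1)}$ of each other, Theorems 4.3 and 5.1 find that block with $\tilde O(n/\epsilon^2)$ calls.

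For general weights let $N=n/\epsilon$. Solve the problem on each nonempty restriction $V_j=\{u:N^{j-1}\le w_u<N^{j+1}\}$, and keep the best set. Each element lies in two restrictions. If the largest weight in an optimal set $S$ lies in $[N^j,N^{j+1})$, then $w(S\cap V_j)\ge(1-\epsilon)w(S)$ and $r(S\cap V_j)\le r(S)$. Rescaling $\epsilon$ finishes the proof. ∎

*Proof of* Corollary 5.3. Compute an $\epsilon$-relative decomposition. For each $q$, take the union $P$ of initial blocks that maximizes $f(P)/\max\{q,|P|\}$. If $|P|<q$, pad it arbitrarily to size $q$.

Let $S^*$ be optimal, with density $2\theta$. Lemma 3.1(2) gives $f(U(\theta))\ge f(S^*)-\theta|S^*|\ge q\theta$. Let $P'$ be the union of the blocks of density at least $e^{-\epsilon}\theta$. It is one of the candidates, and it contains $U(\theta)$. Hence $f(P')\ge\max\{q\theta,\,e^{-\epsilon}\theta|P'|\}$, which proves the claim. ∎

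*Proof of* Corollary 5.4. Write $f=\sum_vf_v$, where $f_v(S)=\deg_S(v)^p$ if $v\in S$ and $f_v(S)=0$ otherwise. Each $f_v$ is monotone, and the greedy vector of $f$ is the sum of their greedy vectors.

Keep each closed neighborhood $N[v]$ in a balanced tree, sorted by the current ordering. On the first $i$ elements of this list, $f_v$ equals $(i-1)^p$ if $v$ is among them, and $0$ otherwise. The frozen elements form a prefix, so we know the total rate that $f_v$ contributes to unfrozen elements. To perform a step, choose $v$ proportionally to this rate and then choose an element of $N[v]$ by binary search on the formula. This takes $O(\log n)$ time.

Moving $u$ changes $\deg(u)+1$ trees and one level set. The trees, their rates and the value of that level set can be updated in $O((\deg(u)+1)\log n)$ time. Each vertex moves at most $H=O(\epsilon^{-2}\log n)$ times, which gives the time bound. The approximation follows from Theorem 4.3, since taking the $p$-th root of the density only improves the ratio. ∎

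*Proof of* Theorem 5.5. Put $q=\alpha/8$, and include each element in a set $R$ independently with probability $q$. Let $f(S)=1$ if $\emptyset\ne R\subseteq S$, and $f(S)=0$ otherwise. This function is supermodular. Except with probability $O(e^{-\Omega(qn)})$ we have $1\le|R|\le2qn$, and then $\lambda^*\ge4/(\alpha n)$.

A greedy vector is the indicator of the last element of $R$ in the ordering. Answer each call by scanning the ordering backward, revealing membership in $R$ as needed, until a member is met. Each call reveals at most one new member, so at most $qn/4$ members are revealed in total.

Newly revealed memberships are independent Bernoulli variables. By a Chernoff bound, the first $\lfloor n/2\rfloor$ of them contain more than $qn/4$ members, except with probability $e^{-\Omega(qn)}$. Outside this event, more than $n/2$ elements remain unrevealed.

If the output omits at least $n/4$ unrevealed elements, then it contains $R$ with conditional probability at most $(1-q)^{n/4}$. Otherwise it has more than $n/4$ elements, so its density is less than $4/n\le\alpha\lambda^*$. The success probability is therefore $O(e^{-\Omega(\alpha n)})$. ∎
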